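# Output-Sensitive Value Iteration for Discounted POMDPs with Few States

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the optimal plan graph of a discounted partially observable Markov decision process (POMDP), when a finite one exists, can be found in time polynomial in its own size. We analyze value iteration with a geometrically shrinking pruning tolerance, followed by rounding. For rational data, it returns a smallest plan graph that is exactly optimal from every initial belief, whenever there is one. This proves the rational case of a conjecture of Kaelbling, Littman, and Cassandra. For a fixed number of states, the time is polynomial in the size of that graph, the input length, and 1/(1−γ). We then show that the tolerance cannot be dropped. Exact value iteration never settles on the tiger problem with discount 3/4. On two-state problems solved by a single node, it can build exponentially many vectors before its greedy policy becomes optimal.

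---

Picture an operator minding a machine with an unreliable gauge. She can run the machine normally, or she can strain it, which earns a little more if it is working but leaves it broken. In the long run her best plan is simple: never strain the machine, and ignore the gauge.

A planner that works backward from the last day sees things differently. On that day, straining may pay. The previous day's gauge reading therefore has some value, as does the reading before that. The planner records every way in which a long sequence of readings could tip the final decision, and its work grows exponentially. Can it be made to do an amount of work that depends on the complexity of the answer?

## 1 Introduction

Kaelbling, Littman, and Cassandra [11] solve POMDPs by value iteration over sets of vectors. Their witness algorithm performs one iteration in time polynomial in the sizes of its input, its output, and certain intermediate sets. When successive iterations have the same structure, they extract a *plan graph*, a finite controller for the infinite horizon. They conjecture that some use of value iteration solves, in finite time, every POMDP with a finitely transient optimal policy [11, §5.3]. Such POMDPs have finite optimal plan graphs [20].

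Their analysis of a single iteration suggests a stronger question: *can the whole computation be bounded by a polynomial in the size of the final graph?* The difficulty is that identifying the graph may require exponentially fine accuracy. A grid of that accuracy is exponentially large, and the value functions met along the way may be far more complicated than their limit.

We give one positive answer and one negative one.

For rational data and a fixed number of states, a simple variant of value iteration finds a smallest optimal plan graph in time polynomial in its size, the input length, and 1/(1−γ). The same algorithm finds an ε-optimal graph in time polynomial in the size of the smallest such graph, the input length, 1/(1−γ), and log(1/ε). Throughout, optimality is required from every initial belief.

Exact value iteration has no such guarantee, even with two states. Its sets can grow exponentially when the optimal graph has one node.

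Section 3 describes the algorithm, and Section 4 gives the examples. The longer proofs are in the appendix.

## 2 Value Functions and Plan Graphs

### 2.1 Basic Framework

A POMDP has states S, actions A, observations Ω, transition probabilities T(s,a,s′), observation probabilities O(s′,a,o), reward vectors R_a, and a discount 0 < γ < 1. Write

n = |S|,  H = 1/(1−γ),  M_{a,o}(s,s′) = T(s,a,s′) O(s′,a,o).

Except in examples, rewards are scaled to lie in [0, 1−γ], so all values lie in [0,1]. For rational data, L is the input length in bits, and D = 2^{O(L)} is a common denominator for the entries of all R_a and γM_{a,o}.

The *surface* of a finite set of vectors Γ is the function Γ(b) = max_{α∈Γ} α·b on beliefs. There is a unique minimal, or *parsimonious*, subset with the same surface, and it depends only on that surface. A *backup* of Γ is a vector

R_a + γ Σ_o M_{a,o} α_o,  with every α_o ∈ Γ.

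Taking all backups applies the Bellman operator to the surface. This operator is monotone, turns an added constant c into γc, and has the optimal value function V* as its unique fixed point.

Exact value iteration starts from {0}. We write V_t for its t-th surface and 𝒱_t for the corresponding parsimonious set.

### 2.2 Plan Graphs

Each node i of a plan graph has an action a(i) and a successor i_o for each observation o. The value vectors of the nodes are the unique solution of

α_i = R_{a(i)} + γ Σ_o M_{a(i),o} α_{i_o}.  (1)

The initial belief selects the starting node. The graph is *ε-optimal* if max_i α_i·b ≥ V*(b) − ε for every b, and *optimal* if this holds with ε = 0.

Let N_ε be the least number of vectors in [0,1]^S whose surface is uniformly within ε of V*. Every ε-optimal graph has at least N_ε nodes. The number N_0 may be infinite.

Suppose V* has a finite parsimonious set Γ*. The backups of Γ* also have surface V*, so they include Γ*. Writing each member of Γ* as a backup gives a system of the form (1), and hence an optimal graph. Thus N_0 is exactly the size of a smallest optimal plan graph.

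## 3 Value Iteration with a Shrinking Tolerance

Put

ρ = (1+γ)/2,  η_t = ρ^{t−1}/(2H).

Table 1 gives the algorithm. Its only input is the POMDP.

```
Γ_0 := {0}
for t = 1, 2, ...
    F   := parsimonious set of backups of Γ_{t−1}   (witness algorithm)
    Γ_t := prune(F, η_t)
    G   := round(Γ_t, t)
    if G is nonempty and its backups have the same surface as G
        return the plan graph of the parsimonious subset of G
```
*Table 1. Value iteration with a shrinking tolerance.*

### 3.1 Pruning

The procedure prune(F, η) is Lark's filter [22] with a tolerance, as in [8]. It first keeps a vector of F that is best at an arbitrary belief. It then repeatedly uses linear programming to find a belief at which F exceeds the kept set by more than η, and keeps a vector of F that is best there. It stops when no such belief remains.

Pruning lowers the surface by at most η. Since γρ^{t−1} + η_t = ρ^t, induction gives

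V*(b) − ρ^t ≤ Γ_t(b) ≤ V*(b)  for all b.  (2)

Let α_1, α_2, … be the kept vectors in order, and call the beliefs b_1, b_2, … at which they were chosen their *witnesses*. For j < i we have α_i·b_i > α_j·b_i + η and α_j·b_j ≥ α_i·b_j. Adding these gives

(α_i − α_j)·(b_i − b_j) > η  for all i ≠ j.  (3)

### 3.2 Counting Witnesses

For the iteration to converge, the tolerance must be a small fraction of the current error. We therefore cannot expect pruning to discard every feature that V* lacks. The following lemma limits how many survive.

**Lemma 1.** *Let F and G be finite subsets of [0,1]^S whose surfaces differ by at most e, and let N = |G| and 0 < η ≤ e ≤ 1. Suppose that α_i ∈ F is best in F at the belief b_i for i = 1, …, m, and that (3) holds. Then*

m ≤ N [12 (N+n) (e/η) ln(2n/e)]^{n−1}.

The bound depends polynomially on the ratio e/η, but only logarithmically on 1/e. The reason is convexity. A convex function that stays close to a plane throughout a region can bend sharply only near the boundary of that region. Witnesses must therefore be spaced in proportion to their distance from the boundary.

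### 3.3 Recovering the Exact Vectors

The procedure round(Γ_t, t) chooses the largest power of two K ≥ 2 for which

4nρ^t ≤ δ²,  where δ = K^{−3n²}.

It returns the empty set if there is no such K.

Call a vector in [0,1]^S *simple* if each entry is a fraction with denominator at most K. The procedure returns all simple vectors that lie within δ/2, in the maximum norm, of a member of Γ_t. Each member has at most one such neighbor, which continued fractions find in polynomial time [19, Ch. 6].

**Lemma 2.** *If the data are rational, N_0 is finite, and K ≥ (2D)^{nN_0}, then the surface of round(Γ_t, t) is exactly V\*.*

### 3.4 Running Time

**Theorem 1.** *For a discounted POMDP with rational data and rewards in [0, 1−γ], the algorithm of Table 1 has the following properties.*

*(a) For every ε ≥ 0 with N_ε finite, and every iteration t with ρ^{t−1} ≥ ε,*

|Γ_t| ≤ N_ε [48 (N_ε+n) (t + H ln 2n)]^{n−1}.

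*(b) It halts if and only if N_0 is finite. It then returns an optimal plan graph with N_0 nodes, after O(n³HLN_0) iterations and (N_0HL)^{O(n²)} bit operations.*

*(c) For every 0 < ε < 1, it has constructed an ε-optimal plan graph within (N_ε HL log(2/ε))^{O(n²)} bit operations.*

PROOF. (a) By (2), the surface of F is within ρ^{t−1} of V*. Apply Lemma 1 with a set attaining N_ε and with e = min(1, 2ρ^{t−1}). We have e/η_t ≤ 4H. Since ln(1/ρ) ≤ 1/H, we also have ln(2n/e) ≤ ln 2n + t/H. This gives the bound.

Next consider the cost of an iteration. For a set Γ and an action a, the surface of the backups that begin with a is linear on each cell cut out by the hyperplanes

b·M_{a,o}(α − α′) = 0,  o ∈ Ω, α, α′ ∈ Γ.

There are at most (1 + |Ω||Γ|²)^{n−1} cells. The witness algorithm takes time polynomial in its input length and in the numbers of pieces of these surfaces [11, §4.4].

The entries of Γ_t are multiples of D^{−t}. The rounded set has at most |Γ_t| vectors, with O(t) bits per entry. Pruning and comparing surfaces take polynomially many linear programs. Iteration t therefore costs (|Γ_{t−1}| + |Γ_t| + t + L)^{O(n)}.

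(b) A set that passes the stopping test has surface V*, by uniqueness of the fixed point. Section 2.2 then supplies the graph. Conversely, suppose N_0 is finite. Since ln(1/ρ) ≥ 1/(2H), the hypothesis of Lemma 2 holds after O(n³HLN_0) iterations. Part (a), with ε = 0, bounds the cost of each.

(c) If the algorithm has not already halted, take the first t with ρ^t ≤ ε. Then t ≤ ⌈2H ln(1/ε)⌉, and (a) applies to every iteration so far. The sets Γ_t, …, Γ_0 form a layered graph, in which each vector points to those from which it was backed up. Let the last node repeat any action forever. Rewards are nonnegative, so this graph is ε-optimal by (2). ∎

The proof also relates memory to geometry. The size of the smallest ε-optimal plan graph lies between N_ε and (N_ε nH log(2/ε))^{O(n)}.

## 4 Understanding Exact Value Iteration

We now set the tolerance to zero. The examples use unscaled rewards, which does not affect the sizes of the sets 𝒱_t.

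### 4.1 The Tiger Problem

A tiger is behind one of two doors. Listening costs 1 and reports its location correctly with probability 0.85. Opening its door costs 100, and opening the other earns 10. After either opening, the tiger is placed uniformly at random.

In the finite-precision experiment of [11, §5.3], the structure of the value function stops changing at t = 56. In exact arithmetic with discount 3/4, it never stops changing.

**Theorem 2.** *For the tiger problem with γ = 3/4, N_0 is finite but |𝒱_t| → ∞.*

The threshold for opening a door keeps moving slightly, and each former threshold leaves a permanent breakpoint.

### 4.2 The Machine Problem

A machine is broken (state 0) or working (state 1), and γ = 0.9. There are two observations and two actions.

- **Run** has reward vector (0, 100). The state flips with probability 0.05, and the gauge reports the new state correctly with probability 0.55.
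- **Strain** has reward vector (−1, 101). It leads to state 0 and gives a uniformly random observation.

A variant with parameter m adds a third action, **coast**. It has the same transitions as run, but gives a uniformly random observation and earns an extra 2^{−m}.

**Theorem 3.**

*(a) In the machine problem, run is the only optimal action at every belief and N_0 = 1, but*

|𝒱_t| > 3^{⌊(t−1)/3⌋}  *for all t ≥ 1.*  (4)

*The same holds for Lebesgue-almost every choice of probabilities, rewards, and discount in a neighborhood of these.*

*(b) The variant has input length O(m) and N_0 = 1. There is a constant c > 0 such that, for 1 ≤ t ≤ cm, inequality (4) holds and no policy greedy with respect to V_t is optimal.*

Part (a) shows that the growth does not depend on ties or on specially tuned numbers. Part (b) gives an exponential separation from Theorem 1.

A small fixed tolerance η does not remove the growth. The proof shows that it leaves the first Ω(log(1/η)) iterations of the machine problem exact, producing η^{−Ω(1)} vectors. With the shrinking tolerance, Theorem 1(a) gives |Γ_t| = O(t).

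### 4.3 Other Growth Rates

With one real parameter, rates such as log t, t^π, and 2^{√t} also occur, up to constant factors.

**Theorem 4.** *Let x ∈ (0,1) not be a dyadic rational, and let σ(t) count the ones among its first t binary digits. There is a POMDP of fixed size, with only its rewards depending on x, for which N_0 = 1 and |𝒱_{t+1}| = 1 + 2^{σ(t)} for all t ≥ 0.*

## 5 Related Work

### 5.1 Exact Solutions

Sondik [20] introduced finite transience and treated it by policy iteration. Hansen [9] simplified policy iteration by working directly with plan graphs. Finite time alone can also be obtained by enumerating graphs and testing each with one backup. We know of no earlier bound polynomial in N_0, even for two states.

The journal version of [11] suggests in a footnote that imprecision may be necessary for convergence on the tiger problem. Theorem 2 confirms this for value iteration at γ = 3/4.

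For fully observable problems, Tseng [21] bounds value iteration by a polynomial in the input length and H. Theorem 1(b) is a counterpart for plan graphs. Rounding iterates to rationals and testing for a fixed point is established practice for fully observable models [2].

### 5.2 Approximate Solutions

Pruning with a tolerance, and the resulting error bounds, appear in [5,8]. Cassandra's solver [4] offers an adjustable tolerance. Our contribution is the bound on how many vectors survive.

Guarantees for grid and point-based methods [14,17], and the covering-number bound of Hsu, Lee, and Rong [10], depend on finely covering a set of beliefs. Such a cover can require a power of 1/ε points even when V* is linear. Kutay, Eryilmaz, and Shroff [12] bound the loss caused by a given memory budget, which is a different question from the time needed to find an optimal controller.

### 5.3 Geometry

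The multiplicative grid in the proof of Lemma 1 follows Papadimitriou and Yannakakis [16] and is related to cap coverings of polytopes [1]. Daskalakis, Diakonikolas, and Yannakakis [6] compare a greedy approximation of a given convex curve with the best approximation. Here the comparison is with an unknown nearby function. The branching in Theorem 3 resembles the growth of expansions in non-integer bases [7].

## 6 Extensions and Conclusions

The number of states in the running-time exponents can be replaced by a rank. Let W be the smallest subspace that contains the all-ones vector and every R_a and is closed under every M_{a,o}. It is computable in polynomial time and underlies lossless compression [18]. Let r = dim W.

All vectors in the sets Γ_t lie in W, as do those of Γ*, which are limits of policy-tree vectors. We may therefore discard rounded vectors outside W. The hyperplanes in Section 3.4 then have normals in W, so the cell count holds with exponent r. By Carathéodory's theorem, each witness can be replaced by a belief with at most r nonzero entries and the same inner products with W. Applying Lemma 1 on each of at most n^r faces turns the exponents O(n²) in Theorem 1(b,c) into O(r²).

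Optimality from every belief, on the other hand, cannot be replaced by optimality from one. The standard reduction [15] shows why. Given a probabilistic automaton and a threshold λ, make its letters free actions with no informative observations. Add a terminating action that pays 1−λ in accepting states and −λ elsewhere. From the initial distribution, some finite graph is always optimal, and its value is positive exactly when some word is accepted with probability above λ. That question is undecidable even for a fixed number of states [3].

Our bounds have large exponents, and we have not tested the algorithm experimentally. With the number of states unrestricted, even one exact iteration is not output-polynomial unless NP = RP [13]. For a fixed number of states, it remains open whether another algorithm can replace the dependence on H by a dependence on log H.

## A Appendix

### A.1 Proof of Lemma 1

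Fix β ∈ G and consider the witnesses at which β is best in G. At these beliefs, the N+n affine functions

e + (β − β′)·b  (β′ ∈ G)  and  e/n + b(s)  (s ∈ S)

take values in [e/n, 2].

Put κ = η/(10e), and divide this range at the points (e/n)(1+κ)^j for j ≥ 1. Put two witnesses in the same *class* if each of the functions sends them to the same subinterval.

Each function contributes at most ln(2n/e)/ln(1+κ) ≤ 11(e/η) ln(2n/e) dividing hyperplanes. We may shift these slightly so that no witness lies on one. Since k hyperplanes cut an (n−1)-dimensional space into at most (k+1)^{n−1} cells, there are at most

[12 (N+n) (e/η) ln(2n/e)]^{n−1}

classes. It remains to show that a class contains at most one witness.

Suppose it contains b and b′, with vectors α and α′. Extrapolate to the point

z = b + (b − b′)/κ.

Each of our affine functions u satisfies u(b′) ≤ (1+κ)u(b), so u(z) ≥ 0. Hence β′·z ≤ β·z + e for all β′ ∈ G, and

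z̄ = (z + (e/n)**1**)/(1+e)

is a belief. Since α is nonnegative and α·z̄ ≤ G(z̄) + e,

α·z ≤ (1+e) α·z̄ ≤ max_{β′∈G} β′·z + e + e(1+e) ≤ β·z + 4e.

Also (α − β)·b = F(b) − G(b) ≥ −e. Subtracting gives

(α − β)·(b − b′) ≤ 5κe.

By symmetry, (α′ − β)·(b′ − b) ≤ 5κe. The sum of these inequalities is (α − α′)·(b − b′) ≤ η, contrary to (3). Summing over the N choices of β completes the proof. ∎

### A.2 Proof of Lemma 2

*The vectors of Γ\* are simple.* Multiply their system (1) by D. The result is a nonsingular integer system in nN_0 unknowns, whose coefficient rows have absolute sum at most 2D. By Hadamard's inequality and Cramer's rule, the denominators of its solution are at most (2D)^{nN_0} ≤ K.

*If a simple vector β strictly beats a nonempty set of simple vectors at some belief, then it beats that set by at least δ at some belief.* To see this, maximize d over beliefs b, subject to (β − β′)·b ≥ d for all β′ in the set. An optimal vertex is determined by Σ_s b(s) = 1 and n other constraints. After clearing denominators, each of those has integer coefficients of magnitude at most K^{2n}. The optimum therefore has denominator at most (n+1)! K^{2n²} ≤ K^{3n²} = 1/δ.

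*Every β ∈ Γ\* is returned.* Choose b at which β beats the other members of Γ* by at least δ, or any b if there are no others. For each state s, put

b_s = (1 − δ/2) b + (δ/2) 1_s,

where 1_s is the belief concentrated on s. Then β is optimal at every b_s, since (1−δ/2)δ ≥ δ/2.

Let α ∈ Γ_t be best at the average of the b_s. By (2), the numbers (β−α)·b_s are nonnegative and average at most ρ^t. Each therefore lies in [0, nρ^t]. So does (β−α)·b, because b = Σ_s b(s) b_s. The definition of b_s now gives

|β(s) − α(s)| ≤ 2nρ^t/δ ≤ δ/2.

*No returned vector exceeds V\*.* By (2), a returned vector exceeds the surface of Γ* by at most δ/2. By the second step, it does not exceed it at all. ∎

### A.3 Proof of Theorem 2

Represent a belief by the number x for which its odds are (17/3)^x. Listening moves x to x+1 with a probability q(x), and otherwise to x−1. The function q is increasing, with q(0) = 1/2 and q(1) = p = 0.745. Opening resets x to 0. All value functions are even.

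*Thresholds.* On the integers, consider listening when |x| ≤ 1 and opening the better door otherwise. Its value v at 0 satisfies

v = −1 − γ + γ²[4.975 + pγv + (1−p)v],

so v = 1220/631. Its values at 1 and 2 exceed 3.9 and 8.1, and none of its values exceeds 11.46. Opening at |x| ≤ 1 has negative value, and listening anywhere has value below 7.6. The policy is therefore optimal on the integers, with strict preferences.

For x ≥ 0, the advantage of listening over opening is convex in the belief. It is positive at x = 1, and negative at x = 2 and at certainty. Thus listening is optimal exactly on [−θ, θ], for some θ ∈ (1,2).

The points ±θ + ℤ cut this region into finitely many intervals. Listening carries each onto another interval or into an opening region. Hence N_0 is finite.

By uniform convergence, for all t beyond some t_0 the function V_t has a similar threshold θ_t ∈ (1,2), and θ_t → θ. This threshold is a breakpoint of V_t, and all breakpoints lie in [−θ_t, θ_t].

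*Breakpoints persist.* The value of listening is a sum of convex functions, so it has breakpoints at y ± 1 whenever V_{t−1} has one at y. If |y| < 2, one of these lies in [−1,1], where listening is strictly best. Consequently |𝒱_t| is at least the number of distinct thresholds seen since t_0. Either |𝒱_t| → ∞, or θ_t = θ for all large t.

*The threshold does not become constant.* Suppose it does. Put d_t = γ^{−t}(V_t − V*) and a_t = d_t(0). For large t,

d_t(x) = a_{t−1}  if |x| ≥ θ,

d_t(x) = q(x) d_{t−1}(x+1) + (1−q(x)) d_{t−1}(x−1)  if |x| ≤ θ.  (5)

On the integers this gives a_t = (1−p)a_{t−2} + p a_{t−3}. The characteristic roots are 1 and a conjugate pair ζ, ζ̄, with Re ζ = −1/2 and |ζ|² = p.

If a_t were eventually constant, then V_{t+1}(0) − γV_t(0) would equal (1−γ)v = 305/631. This is impossible, because every V_t(0) is a terminating decimal. So ζ^t occurs in a_t with a nonzero coefficient.

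For large t, the restrictions of d_t to ℤ ∪ (θ+ℤ) span a finite-dimensional complex space, invariant under the update (5). This space must contain a nonzero eigenfunction X with eigenvalue ζ. It obeys both rules in (5) and has a constant value Y on |x| ≥ θ.

Let μ = max(|Y|, |X(θ−1)|, |X(θ−3)|). Then |X(θ−2)| ≤ μ/|ζ|. Each of θ−1 and θ−3 either lies in |x| ≥ θ or moves there with probability at least 1/2. Therefore

μ ≤ max( |Y|, (|Y| + μ/|ζ|)/(2|ζ|) ),

which gives μ ≤ 2|Y|. The second rule of (5), applied at θ, says that

(ζ − q(θ)) Y = (1 − q(θ)) X(θ−1).

Since q(θ) ≥ p, the left side has modulus at least |Y|, and the right side at most 0.51|Y|. Hence Y = 0, and X vanishes on θ+ℤ. It also vanishes on ℤ, since X(0) = ζY and X(±1) = ζX(0). This is a contradiction. ∎

### A.4 Proof of Theorem 3

(a) Let ℓ = (−1,1), the difference of the two reward vectors. The matrices of run are

M_+ = T diag(11,9)/20,  M_− = T diag(9,11)/20,

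where T has rows (19,1)/20 and (1,19)/20. For a word w in these two symbols, let M_w be the corresponding product. Let u_t be the value vector of running for t steps. We claim that

V_t(b) = u_t·b + γ^{t−1} Σ_{|w|=t−1} max(0, b·M_w ℓ).  (6)

This is clear for t = 1. Suppose it holds for t. The second term lies in [0,1], and u_t(1) − u_t(0) ≥ 100. Run reaches state 1 with probability at least 0.05. With t+1 steps left, run therefore beats strain by at least 0.9(5−1) − 1 = 2.6. This proves (6). In the limit, run is uniquely optimal and V* is linear.

The terms of (6) are convex, so their breakpoints cannot cancel. We show that many lie inside the belief interval and that they are distinct.

Use the coordinate z = b(1) − b(0). The vector (−1−z, 1−z) vanishes at z. Applying M_± gives a positive multiple of the same form, with z replaced by

E_±(z) = (10z ± 1)/(9 ± 0.9z).

These maps are increasing. Evaluating them at the endpoints gives the following inclusions.

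| Maps, in order of application | Interval containing the image of [0, 0.2] |
|---|---|
| E_−, E_−, E_+ | (−0.16, 0.13) |
| E_−, E_+, E_− | (−0.13, 0.16) |
| E_+, E_−, E_− | (−0.10, 0.19) |

All intermediate values lie in (−1/3, 1/3). Reversing the signs handles [−0.2, 0]. The zero of ℓ is 0, so at least 3^{⌊k/3⌋} words of length k give zeros in (−1/3, 1/3).

For distinctness, reduce modulo 11. If both entries of an integer vector are nonzero modulo 11, then 400M_+ maps it to a nonzero multiple of (1,8), and 400M_− maps it to a nonzero multiple of (8,1). These two vectors are not parallel modulo 11. Hence the direction of M_wℓ identifies the last matrix applied. Cancelling that matrix and repeating identifies the whole word among words of its length. This proves (4).

The margin 2.6 remains positive under small perturbations, because discounted values are continuous in the parameters uniformly in t. The strict interval inclusions also persist. For distinct words of equal length, det(M_wℓ, M_{w′}ℓ) is a polynomial in the parameters that is nonzero at our example. The countably many zero sets of these polynomials have measure zero.

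(b) The linear value of always coasting satisfies the Bellman equation, with run worse by 2^{−m} and strain worse by more than 2.6. So coast is the only optimal action, and N_0 = 1.

First set the bonus to zero. By Jensen's inequality, coast never beats run, so V_t is still (6). All t-step policy-tree vectors are bounded and have a common denominator 2^{O(t)}. The breakpoints of V_t therefore have O(t) bits. It follows that distinct tree vectors differ by at least 2^{−O(t)}, and that at the midpoint of each piece the best vector beats every other tree vector by at least 2^{−O(t)}. In particular, pruning with a smaller tolerance removes no piece.

Choose a breakpoint z of V_t with |z| < 1/3. From the belief z/0.9, coast leads to z, while the two outcomes of run lie on opposite sides of z. Jensen's inequality is strict here. The difference has O(t) bits, so run beats coast by at least 2^{−O(t)}.

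Restoring the bonus changes every policy value by at most 10·2^{−m}. For t ≤ cm, with c sufficiently small, all these margins survive. The midpoints still have distinct best vectors, and coast is still not greedy at z/0.9. ∎

### A.5 Proof of Theorem 4

Take states 0, 1, 2, an absorbing state with no reward, and γ = 0.9. Define ℓ(x,y) = (−x, 1−x, y−x), extended by zero at the absorbing state.

Outside that state, **grab** earns 3 plus the corresponding entry of ℓ(x,0), and leads to absorption. The action **wait** earns 3 and announces a pair (j,d), drawn uniformly from (0,0), (1,0), and (1,1). It then applies the transition matrix with rows

(1 − j/2, j/2, 0),  ((1−j)/2, (1+j)/2, 0),  ((3−2j−d)/4, (2j+d)/4, 1/4).

Recording the announcement in the state puts this in the form of Section 2 without changing the number of pieces.

With two or more steps left, wait is optimal, since 3 + 0.9·3 > 4. So (6) holds with wait in place of run and ℓ = ℓ(x,0), and N_0 = 1.

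The displayed matrix sends ℓ(x,y) to ½ ℓ(2x−j, (y+d)/2). For y ∈ [0,1], the vector ℓ(x,y) has entries of both signs exactly when 0 < x < 1. A word of length t thus contributes a dividing hyperplane exactly when its values of j, in order of application, are the first t binary digits of x.

There are 2^{σ(t)} such words. They give one common value x′ and distinct values y. On the triangle of states 0, 1, 2, their hyperplanes are the lines b(1) + y b(2) = x′. These cross the interior and meet only on the boundary, so they form 1 + 2^{σ(t)} regions. ∎
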